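# The Cost of the Coarse Stage in Two Stage Generalized Block OMP

Claude

*Autonomous unpublished manuscript*

**Abstract**—The TSGBOMP algorithm of Mukhopadhyay and Chakraborty recovers $K$ clusters of length at most $B$ with unknown boundaries. Each iteration chooses a window of length $L=\ell B$ from a fixed grid, and then $B$ consecutive columns near that window. The known guarantee requires a restricted isometry constant $\delta=O(K^{-1/2})$ and a bound on the dynamic range of the signal. We drop the second requirement, run the algorithm until its residual vanishes, and ask how many iterations the coarse first stage costs. As $K\to\infty$ and $\delta\to0$, a search over all positions needs $(3+o(1))K$ iterations in the worst case. The two stage search matches this if and only if $\delta\ln K\to0$. Once $\delta\ln K$ exceeds a constant multiple of $\sqrt\ell$, it needs $(4\ell+o(1))K$ iterations, except that the constant is $9$ when $\ell=2$ and $B\ge6$. The upper bounds also give uniform and stable recovery from a number of Gaussian measurements that is linear in $K$.

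## I. Introduction

Greedy pursuit recovers a sparse vector $x$ from $y=\Phi x$ by enlarging a support estimate and refitting by least squares. Orthogonal matching pursuit (OMP) [2] adds one column at a time. Block OMP [3] adds one block of a known partition, and its sharp isometry condition for success in $K$ iterations was found in [4]. When the boundaries of the nonzero clusters are unknown, one can slide a segment of $B$ columns over all positions and add the best one, as Manoj and Kannu do [5]. Mukhopadhyay and Chakraborty [1] split this search into a coarse stage and a fine stage. They guarantee recovery in $K$ iterations when a structured isometry constant is below $1/\sqrt{2K+1}$ and the ratio of the smallest to the largest nonzero magnitude is not too small.

Some condition on magnitudes is unavoidable in $K$ iterations, because a segment can miss a small entry at the end of a cluster. The natural remedy is to keep iterating. For OMP, extra iterations allow a constant isometry bound. Zhang [6] showed that $30K$ iterations suffice, and Wang and Shim [7] reduced this to $\lceil2.8K\rceil$. Random signals are treated in [8] and weak selection rules in [9]. In those results an atom is always selected whole, whereas a sliding segment can cut a cluster repeatedly. Other algorithms are known to recover clustered signals under a constant isometry bound [10], [11]. To our knowledge, the number of iterations that either sliding search needs has not been determined, nor has it been asked whether the coarse stage loses anything.

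This paper makes four contributions. 1) We show that both searches need exactly $3K$ iterations in the worst case when $\delta>0$ is sufficiently small. 2) We show that the full search keeps the constant $3$ whenever $\delta\to0$, however slowly. 3) We show that the two stage search has a transition at $\delta\asymp1/\ln K$, and we find the exact constant on both sides of it. 4) We obtain a guarantee for Gaussian matrices with no assumption on magnitudes.

The constant $4\ell$ has two sources. The grid splits a cluster, so the coarse stage may meet it as four pieces rather than three. Also, a selected segment may hold only a fraction $1/\ell$ of the energy that attracted the coarse stage. Neither effect costs iterations unless columns outside the support acquire large correlations as the run proceeds, and this requires $\delta\ln K\gtrsim1$.

The logarithm is that of triangular truncation, known from Kahan's inequality [12] and from perturbation bounds for Cholesky factors [13]. Our upper bound uses the Rademacher–Menshov dyadic decomposition, and the grouping of coefficients by magnitude goes back to [6]. Our lower bound uses a triangular near-isometry that rotates a given vector by a fixed angle, a phenomenon akin to Larson's similarity theorem for nests [16].

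## II. Notations

We write $[a,b]$ for an interval of integers and $[n]=[1,n]$. The matrix $\Phi\in\mathbb C^{m\times n}$ has columns $\phi_i$, and $\Phi_S$, $x_S$ denote restrictions to $S\subset[n]$. The orthogonal projection onto the complement of the span of $\Phi_T$ is $P_T^\perp$. Norms are Euclidean or operator norms.

The integers $B\ge4$ and $\ell\ge1$ are fixed, and $L=\ell B$ divides $n$. A *segment* is an interval of $B$ indices in $[n]$. A *window* is an interval $[(j-1)L+1,jL]$.

A vector is *$K$-clustered* if its support lies in at most $K$ intervals, called *clusters*, each of length at most $B$ and separated by at least $L+B$ indices. This class contains the signals of [1], and the magnitudes of the entries are arbitrary. We put

$$\nu=\begin{cases}9,&\ell=2\text{ and }B\ge6,\\4\ell,&\text{otherwise,}\end{cases}\qquad\qquad \Lambda(\delta)=\frac{(1+\delta)^2}{(1-\delta^{2/3})^3}.$$

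## III. The Algorithm

Table I is the algorithm of [1] with the cap of $K$ iterations removed. The *energy* of a set $F$ at iteration $k$ is $\mathcal E_k(F)=\|\Phi_F^Hr^{k-1}\|^2$.

**Table I: TSGBOMP**

> **Initialize:** $T^0=\emptyset$, $r^0=y$.
>
> **For** $k=1,2,\dots$, **while** $r^{k-1}\neq0$:
> 1. Choose a window $W^k$ of largest energy, and put $\gamma_k^2=\mathcal E_k(W^k)$.
> 2. Among the segments that meet $W^k$, choose $I^k$ of largest energy.
> 3. Put $T^k=T^{k-1}\cup I^k$ and $r^k=P^\perp_{T^k}y$.
>
> **Output:** the least squares solution supported on the last $T^k$.

If the two stages permit several pairs $(W^k,I^k)$, we take one in which $I^k$ has the largest energy and, subject to this, the most new indices. Our lower bounds hold for every way of breaking ties. Since a window is a union of $\ell$ segments,

$$\mathcal E_k(I^k)\ge\gamma_k^2/\ell.\tag{1}$$

The *full search* skips step 1 and maximizes over all segments. For it we put $\gamma_k^2=\mathcal E_k(I^k)$.

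## IV. Signal Recovery Using TSGBOMP

### A. Useful definitions and lemmas

**Definition 4.1.** The constant $\delta_R$ is the maximum of $\|\Phi_U^H\Phi_U-I\|$ over all unions $U$ of at most $R$ segments.

This is essentially the isometry constant of [1] for supports made of pseudoblocks alone.

**Definition 4.2.** The *remainder* of a cluster $C$ before iteration $k$ is $C\setminus T^{k-1}$. The iteration *hits* $C$ if $I^k$ meets this remainder.

A segment cannot lie strictly inside a cluster. So the remainder is an interval, and a hit covers all of it, a proper initial part (a *left hit*), or a proper final part (a *right hit*). The last two kinds are *partial*. A partial hit is *repeated* if $C$ has already received a partial hit on the same side.

A *piece* of $C$ is a nonempty intersection of a window with one of the successive remainders of $C$. For the full search, the pieces are the nonempty remainders themselves.

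In the following lemmas, $x$ is $K$-clustered, $y=\Phi x$, and we consider the first $N$ iterations of a run. Let $U$ be the union of the clusters, the segments $I^1,\dots,I^N$, and the windows chosen at repeated hits. Lemmas 4.1, 4.3 and 4.4 assume that $\|\Phi_U^H\Phi_U-I\|\le\delta$ with $0<\delta<1$. The proofs are in Appendix A.

**Lemma 4.1** (see [14], [1]). *If $T,F\subset U$ are disjoint, then $\|\Phi_F^HP_T^\perp\Phi_F-I\|\le\delta$.*

**Lemma 4.2** (Hits and pieces).

*(a) Repeated hits occur only if $\ell\ge2$. At a repeated left hit, $I^k$ begins at the last index of $W^k$. At a repeated right hit, it ends at the first index of $W^k$.*

*(b) A cluster receives at most two repeated hits and at most three other hits.*

*(c) A cluster has at most four pieces, except that it may have five if $\ell=2$ and $B\ge6$. An iteration that hits a cluster after its fifth piece has appeared satisfies $\mathcal E_k(I^k)\ge\gamma_k^2$.*

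*(d) In the full search there are no repeated hits, and a cluster has at most three pieces.*

**Lemma 4.3** (Counting). *Let $\Pi$ be the number of pieces on which $x$ is not identically zero. Suppose that $w_1,\dots,w_N\ge0$ satisfy $\sum_{k=j}^Nw_k\gamma_k^2\le\kappa\|r^{j-1}\|^2$ for every $j$. Then*

$$\sum_{k=1}^Nw_k\le\frac{\kappa\,\Lambda(\delta)}{1+\delta}\,\Pi.$$

**Lemma 4.4** (Maximal inequality). *If $F\subset U$ meets no cluster, then for every $j\le N$,*

$$\sum_{i\in F}\ \max_{j\le k\le N}|\langle\phi_i,r^{k-1}\rangle|^2\le(2+\log_2N)^2\frac{\delta^2}{1-\delta}\|r^{j-1}\|^2 .$$

### B. Recovery guarantee

Let $N(K,\delta)$ be the supremum of the number of iterations of TSGBOMP. It is taken over all dimensions, all $\Phi$ with unit columns and $\delta_{9\ell K}\le\delta$, and all $K$-clustered $x$. Define $N_{\rm full}(K,\delta)$ likewise for the full search.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $K\to\infty$, and let $\delta=\delta(K)>0$ satisfy $\delta\to0$ and $\delta\ln K\to\tau\in[0,\infty]$. Then $N_{\rm full}(K,\delta)/K\to3$, whereas*

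$$\min\{3+c\tau^2,\ \nu\}\le\liminf\frac{N(K,\delta)}K\le\limsup\frac{N(K,\delta)}K\le\min\{3+32\ell\tau^2,\ \nu\}.$$

*Moreover, for each fixed $K$, both $N(K,\delta)$ and $N_{\rm full}(K,\delta)$ equal $3K$ for all sufficiently small $\delta>0$.*

Thus the limit is $3$ exactly when $\tau=0$, and it is $\nu$ as soon as $c\tau^2\ge\nu-3$. For intermediate $\tau$, the theorem fixes the excess over $3$ only up to a factor $O(\ell)$, and we do not determine the exact curve.

The upper bounds come from the following statement, which does not require unit columns.

**Theorem 4.2.** *Let $0<\delta<1$ and $\Lambda=\Lambda(\delta)$. Suppose that $\delta_R\le\delta$ for an integer $R>(3+5\Lambda)\ell K$. Then TSGBOMP recovers every $K$-clustered vector exactly, in a number $N$ of iterations satisfying*

$$N\le\nu K+5\ell(\Lambda-1)K,\tag{2}$$

$$N\le3K+15\ell\Lambda\,(2+\log_2R)^2\frac{\delta^2}{1-\delta}\,K.\tag{3}$$

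*The full search does so in at most $3\Lambda K$ iterations.*

Theorem 4.2 is proved in Sections IV-C and IV-D. The proof of Theorem 4.1 is completed in Section V.

### C. Counting all iterations

Consider the first $N\le\lfloor5\ell\Lambda K\rfloor+1$ iterations. By Lemma 4.2(b), $U$ is covered by $K+N+2\ell K\le R$ segments, so all the lemmas apply.

We have $\Phi_{I^k}^Hr^k=0$, and $r^{k-1}-r^k$ is orthogonal to $r^k$. Hence

$$\mathcal E_k(I^k)=\|\Phi_{I^k}^H(r^{k-1}-r^k)\|^2\le(1+\delta)\big(\|r^{k-1}\|^2-\|r^k\|^2\big).\tag{4}$$

So Lemma 4.3 applies with $w_k=\mathcal E_k(I^k)/\gamma_k^2$ and $\kappa=1+\delta$, and gives

$$\sum_{k\le N}w_k\le\Lambda\Pi.\tag{5}$$

By (1), $w_k\ge1/\ell$. Since $\Pi\le5K$, we get $N\le5\ell\Lambda K$. The algorithm therefore stops within this many iterations. Its output equals $x$ because $\Phi_U$ is injective.

From now on, let $N$ be the total number of iterations. If $\nu=4\ell$, then $\Pi\le4K$, and (5) gives $N\le4\ell\Lambda K$, which implies (2).

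If $\ell=2$ and $B\ge6$, let $K_5$ count the clusters that have five pieces with $x$ nonzero on each. The fifth piece of each such cluster must be hit before the algorithm stops. By Lemma 4.2(c), this gives $K_5$ iterations with $w_k\ge1$. Now (5) yields $(N+K_5)/2\le\Lambda(4K+K_5)$. Thus $N\le(10\Lambda-1)K$, which is (2).

For the full search, $w_k=1$ and $\Pi\le3K$, so (5) gives $N\le3\Lambda K$.

### D. Counting stray iterations

Call an iteration *stray* if it hits no cluster or is a repeated hit. By Lemma 4.2(b), at most $3K$ iterations are not stray. For a stray iteration, put

$$F_k=\begin{cases}I^k\setminus T^{k-1},&\text{if no cluster is hit,}\\W^k\setminus T^{k-1},&\text{if the hit is repeated.}\end{cases}$$

Then $F_k\subset U$ and $\mathcal E_k(F_k)\ge\gamma_k^2/\ell$.

The set $F_k$ meets no cluster. This is immediate in the first case. In the second, Lemma 4.2(a) shows that $W^k$ lies entirely to one side of the remainder that is hit, and the separation keeps it away from the other clusters.

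An index belongs to at most one $F_k$ of the first kind, since it is then selected. It belongs to at most two of the second kind, since the window and the side determine $I^k$, and no segment is selected twice. Lemma 4.4, with $F=\bigcup_kF_k$, therefore gives

$$\sum_{\text{stray }k\ge j}\gamma_k^2\le3\ell\,(2+\log_2R)^2\frac{\delta^2}{1-\delta}\|r^{j-1}\|^2$$

for every $j$. Apply Lemma 4.3 with $w_k=1$ for stray iterations and $w_k=0$ otherwise. Since $\Pi\le5K$, this proves (3). ∎

## V. Worst-Case Matrices

**Theorem 5.1.** *There is an absolute constant $C_1$ for which the following hold. In both parts, $\Phi$ is real and square with unit columns, $x$ is $K$-clustered, and ties are broken arbitrarily.*

*(a) For all $K\ge1$ and $\delta>0$, there are $\Phi,x$ with $\|\Phi^T\Phi-I\|\le\delta$ on which both searches need at least $3K$ iterations.*

*(b) For every $s\in(3,\nu)$ and all large $K$, there are $\Phi,x$ with*

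$$\|\Phi^T\Phi-I\|\le C_1\sqrt{s-3}\,/\ln K$$

*on which TSGBOMP needs at least $sK$ iterations.*

The bound is on the whole Gram matrix, so it applies to every restricted isometry constant. Each cluster in these examples has $B$ nonzero entries, and the gaps exceed $L+2B$. The signals thus belong to the class of [1].

### A. Two lemmas

Fix a rational number $\rho=P/Q>1$, with $P,Q$ positive integers. Let $J\to\infty$, and put $D=PJ$ and $M=\lfloor J^{1/4}\rfloor$. Let $g^k\in\mathbb R^D$ have zeros in its first $k-1$ coordinates and ones in the others. The error terms below are uniform in $i$ and $k$, and the proofs are in Appendix B.

The first lemma spreads about $D/\rho$ nonzero coefficients evenly over $D$ selections.

**Lemma 5.1.** *For large $J$, there are an invertible upper triangular real matrix $A$ with unit columns $a_1,\dots,a_D$ and a vector $z$ with $Az=g^1$, such that:*

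*(a) $\|A^TA-I\|\le33\sqrt{\rho-1}/\ln J$.*

*(b) Exactly $Q(J-M^3)$ of the first $P(J-M^3)$ entries of $z$ are nonzero.*

*(c) The numbers $b_{ik}=\langle a_i,g^k\rangle$ vanish for $i<k$, equal $1+O(1/M)$ for $k\le i\le k+M$, and always satisfy $b_{ik}^2\le\rho+o(1)$.*

The second lemma supplies vectors whose correlations peak at prescribed iterations. Let $\mathcal H_t=\sum_{j=1}^t1/j$ and $f(t)=\max\{0,1-\mathcal H_{|t|}/\mathcal H_M\}$.

**Lemma 5.2.** *For large $J$, there are vectors $\xi_1,\dots,\xi_{D-M}\in\mathbb R^D$ such that $\langle\xi_i,g^k\rangle=f(k-i)$ and $\xi_i$ vanishes at coordinates $j\ge i+M$. The matrix $\Xi$ with these columns satisfies $\|\Xi\|\le25/\ln J$.*

### B. Layouts

A *site* consists of five consecutive windows, with positions labelled $1-2L,\dots,3L$. A *layout* assigns roles to some positions of a site, as in Table II.

The first family of layouts is available for all $\ell$ and goes with a cluster at $[0,B-1]$. The primed family is used only when $\ell=2$ and $B\ge6$, and goes with a cluster at $[B-2,2B-3]$.

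**Table II: Layouts**

| Layout | Active | Marker | Trigger window | Decoys | Target segment | $\bar\rho$ |
|---|---|---|---|---|---|---|
| 1 | $0,1$ | $2-B$ | $[1-L,0]$ | $1-jB$, $1\le j\le\ell$ | $[2-B,1]$ | $2\ell$ |
| 2 | $3$ | $B+2$ | $[1,L]$ | $jB+3$, $1\le j<\ell$ | $[3,B+2]$ | $\ell$ |
| 3 | $2$ | none | $[1,L]$ | $jB+4$, $1\le j<\ell$ | any containing $2$ | $\ell$ |
| 1′ | $B-2$ | $-1$ | $[1-L,0]$ | $-2,\ -B-2$ | $[-1,B-2]$ | $2$ |
| 2′ | $B-1$ | none | $[1-L,0]$ | $-3,\ -B-3$ | $[0,B-1]$ | $2$ |
| 3′ | $B+3$ | $2B+2$ | $[L+1,2L]$ | $2B+3,\ 3B+3$ | $[B+3,2B+2]$ | $2$ |
| 4′ | $B+2$ | none | $[L+1,2L]$ | $2B+4,\ 3B+4$ | $[B+2,2B+1]$ | $2$ |
| 5′ | $B$ | none | $[1,L]$ | none | any containing $B$ | $1$ |

In layout 1, the two active positions and the decoy at $1-B$ have *weight* $1/2$. All other active positions and decoys have weight $1$. Let $\beta$ be the weight of an active position, $\alpha$ the active weight in the trigger window, and $\Omega$ the total decoy weight. The last column is $\bar\rho=(\alpha+\Omega)/\beta$. Its sum is $4\ell$ over the first family and $9$ over the second.

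The following facts can be read from the table.

- **(L1)** Within a family, all listed positions are distinct and lie in $[1-L,2L]$. The active positions lie in the cluster.
- **(L2)** In each layout, the decoys lie in the trigger window, and no window holds two active positions.
- **(L3)** A segment containing all active positions of a layout contains none of its decoys. Any other segment has either no active position and decoy weight at most $1$, or active weight $1/2$ and decoy weight at most $1/2$.
- **(L4)** The target segments are exactly those that meet the trigger window and contain the active positions and the marker. They contain no position of a later layout in the family.

### C. One phase

Fix a layout and a rational $\rho$ with $1<\rho<\bar\rho$. Since $0<\beta\rho-\alpha<\Omega$, we can choose $\sigma\in(0,1)$ with

$$\beta\rho-\alpha<\sigma^2\Omega\le2(\beta\rho-\alpha).\tag{6}$$

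Put $\lambda=1/M$ and take $D$ disjoint sites. A *phase* places the following columns on site $i$. Each $e$ denotes a new unit vector orthogonal to $\mathbb R^D$ and to the other new vectors.

- A single active position gets the column $a_i$ and the signal entry $z_i$. An active pair gets the columns $(a_i\pm e)/\sqrt2$, with one common $e$, and both signal entries equal $z_i/\sqrt2$.
- The marker gets $\lambda a_i+\sqrt{1-\lambda^2}\,e$.
- For $i\le D-M$, a decoy of weight $\omega$ gets $\sigma\sqrt\omega\,\xi_i+\sqrt{1-\sigma^2\omega\|\xi_i\|^2}\,e$. The last $M$ sites have no decoys.

The other signal entries are zero, so the measurement vector is $g^1$. All other columns of $\Phi$ are taken orthogonal to those of the phase.

**Lemma 5.3.** *For large $J$, the Gram matrix of the phase is within $C\sqrt{\rho-1}/\ln J$ of the identity for layouts 1–3, and within $C/\ln J$ for layouts 1′–4′. Here $C$ is absolute.*

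*Start TSGBOMP on $g^1$ from any selected set containing no column of the phase. For $k\le D-M$, iteration $k$ selects a target segment of site $k$. Later iterations stay in the sites $i>D-2M$ until the residual vanishes.*

*Proof.* If each marker and decoy is replaced by its vector $e$, the Gram matrix deviates from the identity by $\|A^TA-I\|$. This replacement changes the matrix by at most

$$\lambda\|A\|+\lambda^2+\sigma\sqrt\Omega\,\|\Xi\|+\sigma^2\|\Xi\|^2 .$$

By (6), $\sigma^2\Omega\le2(\rho-1)$ in the first family, where $\alpha=\beta\le1$. In the second family $\sigma^2\Omega\le2$. Lemmas 5.1 and 5.2 now give the Gram bounds.

Suppose that $k\le D-M$ and that the first $k-1$ iterations were as claimed. The selected columns of the phase span the first $k-1$ coordinates of $\mathbb R^D$, together with some vectors $e$. So the residual is $g^k$.

On site $i$, an active position has energy $\beta b_{ik}^2$, the marker has energy $\lambda^2b_{ik}^2$, and a decoy has energy $\sigma^2\omega f(k-i)^2$. By (L2) and Lemma 5.1(c), the window energies are as follows.

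- The trigger window of site $k$ has energy $\alpha+\sigma^2\Omega+O(1/M)$.
- The trigger window of a site with $1\le|i-k|\le M$ has energy at most $\alpha+\sigma^2\Omega(1-1/\mathcal H_M)^2+O(1/M)$.
- Every other window has energy at most $\beta\rho+o(1)$.

Since $1/M=o(1/\mathcal H_M)$, the first of these is strictly the largest, by (6).

Now consider the segments meeting that window. By (L3), one containing all active positions has energy $b_{kk}^2=1+O(1/M)$, plus $\lambda^2b_{kk}^2$ if it contains the marker. Any other has energy at most $(1+\sigma^2)/2+O(1/M)$. By (L4), a target segment is selected. This completes the induction.

After iteration $D-M$, the residual lies in the space $Z$ spanned by the last $M$ coordinates of $\mathbb R^D$ and the vectors $e$ of the sites $i>D-2M$. The columns of the other sites are orthogonal to $Z$. The phase columns of the sites $i>D-2M$, projected away from the selected columns, lie in $Z$. By induction the residual stays in $Z$, and only these last sites have positive energy. ∎

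For layouts 1, 2, 3 and 5′ we also allow a *trivial phase*, with $\rho=1$. It has $A=I$, all $z_i=1$, no decoys, and any $\lambda\in(0,1/2]$. Its Gram matrix is within $\lambda$ of the identity. A window of largest energy always contains an unselected active position. Each iteration of either search therefore selects a target segment at a new site.

### D. Proofs of Theorems 5.1 and 4.1

*Choice of phases.* For Theorem 5.1(a), take three trivial phases with layouts 1–3 and $\lambda\le\delta$, and put $K_0=K$.

For (b), put $K_0=K-\lceil K^{9/10}\rceil$. Use the first family if $s<4\ell$, and the second family otherwise. For each layout $j$ of the family choose a rational $\rho_j$, with $\rho_j=1$ if $\bar\rho_j=1$ and $1<\rho_j<\bar\rho_j$ otherwise, so that

$$s<\sum_j\rho_j\le3+2(s-3).$$

Take $\lambda=1/K$ in the trivial phases.

*Placement.* Take $K_0$ *main sites*, shared by all the phases. This is possible by (L1). A trivial phase uses exactly these sites.

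In a nontrivial phase, take $J=\lceil K_0/Q\rceil+\lceil K_0^{4/5}\rceil$. By Lemma 5.1(b), the first $K_0$ indices $i$ with $z_i\ne0$ are at most $D-2M$ when $K$ is large. Assign them to the main sites. Assign every other index to a private site used by this phase only.

Only $O(K^{4/5})$ private sites carry a nonzero signal entry, so there are at most $K$ clusters in all. Put different phases in mutually orthogonal spaces, and give every unused position a new orthonormal column. The resulting matrix $\Phi$ is square with unit columns. It satisfies the required Gram bound by Lemma 5.3, since $\ln J\sim\ln K$, and since $s\ge8$ whenever the second family is used.

Let $y_j$ be the measurement vector of phase $j$. A run on $y_j$ lasts at least $N_j$ iterations, where $N_j=D-M=(\rho_j+o(1))K$ for a nontrivial phase and $N_j=K_0$ for a trivial one. By Lemma 5.3 and (L4), it selects no column of a later phase before its residual vanishes. Put $N_*=\sum_jN_j$. Then $N_*=3K$ in (a), and $N_*\ge sK$ in (b) for large $K$.

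*Superposition.* Call a sequence of at most $N_*$ choices *admissible* for $y$ from a starting set $T$ if each choice attains the required maxima. Ties and zero residuals are allowed. Admissibility is a closed condition on $y$, and there are finitely many sequences and starting sets. Hence every $y$ has a neighborhood in which, from any $T$, every admissible sequence is also admissible for $y$.

Put $Y_j=y_j$ for the last phase. Going backwards, put $Y_j=y_j+\eta_jY_{j+1}$, with $\eta_j>0$ so small that $Y_j$ lies in this neighborhood of $y_j$.

Consider a run on $Y_j$ from a set containing no column of phase $j$ or later. It is admissible for $y_j$. So it takes at least $N_j$ iterations to remove $y_j$ from the residual, and meanwhile it selects no column of a later phase. From then on it is a run on $\eta_jY_{j+1}$. By backward induction, every admissible sequence for $Y_1$ from $\emptyset$ of length less than $N_*$ leaves a nonzero residual.

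This property persists under small perturbations of $Y_1$, again by finiteness. We may therefore perturb $x=\Phi^{-1}Y_1$ so that every entry of every cluster is nonzero. This proves Theorem 5.1. ∎

*Proof of Theorem 4.1.* For small $\delta$ we have $\Lambda(\delta)<6/5$, so Theorem 4.2 applies with $R=9\ell K$. Since $\Lambda(\delta)\to1$ and $15/(\ln2)^2<32$, it gives all the upper bounds. For fixed $K$ and small $\delta$, its bounds for both searches are below $3K+1$. Theorem 5.1 gives the lower bounds, with $c=C_1^{-2}$. ∎

## VI. Random Matrices

For Gaussian matrices, a condition $\delta=O(K^{-1/2})$ calls for a number of measurements quadratic in $K$. With extra iterations, a linear number suffices, as it does for the model-based algorithms of [10], [11].

**Theorem 6.1.** *There are absolute constants $C_2,C_3,c_2>0$ such that the following holds. Let $K\le n$, let $\Phi$ have independent $\mathcal N(0,1/m)$ entries, and let*

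$$m\ge C_2\,\ell K\big(B+\ln(en/K)\big).$$

*With probability at least $1-2e^{-c_2m}$, for every $K$-clustered $x$ and every noise vector $v$, TSGBOMP applied to $y=\Phi x+v$ and stopped after at most $6\ell K$ iterations returns $\hat x$ with $\|\hat x-x\|\le C_3\|v\|$.*

*Proof.* Put $R=9\ell K$. The unions of $R$ segments are contained in at most $(en/K)^R$ sets of size at most $RB$. For each such set, all singular values lie within $\sqrt{RB/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ [15]. A union bound gives $\delta_R\le1/200$ with the stated probability.

Put $S^k=\operatorname{supp}(x)\setminus T^k$. As long as $\|v\|\le\|x_{S^{k-1}}\|/800$, the two inequalities (7) in Appendix A hold with $\delta=1/100$. They are the only place where Lemma 4.3 uses the form of $y$. Lemma 4.2 and (4) do not use it.

Hence (5) shows that there are at most $5\ell\Lambda(1/100)K<6\ell K$ such iterations. The final residual $r$ is therefore zero or has norm at most $(800\sqrt2+1)\|v\|$. Finally, $\sqrt{1-\delta_R}\,\|\hat x-x\|\le\|r\|+\|v\|$. ∎

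## Appendix A: Proofs of the Lemmas in Section IV-A

### A. Proof of Lemma 4.1

We have $\|P_T^\perp\Phi_Fu\|^2=\min_{u'}\|\Phi_Fu+\Phi_Tu'\|^2$. This lies between $(1-\delta)\|u\|^2$ and $(1+\delta)\|u\|^2$. ∎

### B. Proof of Lemma 4.2

(a) Consider a repeated left hit $I^k=[i,i+B-1]$ of a remainder $[u,v]$, so that $u\le i+B-1<v$. The preceding left hit selected $[u-B,u-1]$. Since $v-u\le B-1$, the index $i$ lies in this interval and has zero energy.

The segment $I'=[i+1,i+B]$ therefore has at least the energy of $I^k$, and it has one more new index. By the tie rule, $I'$ cannot meet $W^k$. Thus $W^k$ ends at $i$.

If $\ell=1$, then $I'$ is a window and $\mathcal E_k(I')\ge\mathcal E_k(I^k)\ge\mathcal E_k(W^k)$. So step 1 permits $I'$. Step 2 then permits either $I'$ itself or a segment of larger energy, which contradicts the tie rule. Right hits are symmetric.

(b) The hits that are not repeated are the first left hit, the first right hit, and a hit covering the whole remainder.

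Say that a partial hit *cuts* $C$ at $j$ if the boundary it creates lies between $j$ and $j+1$. Different hits cut at different positions. Two positions $j$ with $j,j+1\in C$ differ by at most $B-2$. By (a), a repeated left hit cuts at a position congruent to $B-1$ modulo $L$, and a repeated right hit at one congruent to $1-B$. Hence there is at most one of each.

(c) Initially $C$ has one piece, or two if it has a *grid cut*, that is, a multiple $j$ of $L$ with $j,j+1\in C$. Each partial hit creates at most one new piece. Call the grid cut and the cuts of repeated hits *special*. The number of pieces is then at most three plus the number of special cuts. This settles $\ell=1$.

For $\ell\ge2$, consecutive positions in the residue classes $0$, $B-1$, $1-B$ are at distances $B-1$, $L-2B+2$, $B-1$. So there is at most one special cut, unless $\ell=2$ and the special cuts are $g+B-1$ and $g+B+1$ for a multiple $g$ of $L$.

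In that case there are also a first left cut at or before $g+B-2$ and a first right cut at or after $g+B+2$. This forces $B\ge6$. The fifth piece is $\{g+B,g+B+1\}$, and the two repeated hits have covered the rest of the window $[g+1,g+2B]$. A segment that meets this piece meets no other window. By (b), it also covers the piece. So a further hit has $W^k=[g+1,g+2B]$ and $\mathcal E_k(I^k)\ge\gamma_k^2$.

(d) In the full search the segment $I'$ of part (a) is always permitted, so no hit is repeated. Hence a cluster has at most three nonempty remainders. ∎

### C. Proof of Lemma 4.3

Fix $k$. Put $S=\operatorname{supp}(x)\setminus T^{k-1}$ and $d=\Phi_S^Hr^{k-1}$. Since $r^{k-1}=P^\perp_{T^{k-1}}\Phi_Sx_S$, Lemma 4.1 gives

$$\|d-x_S\|\le\delta\|x_S\|,\qquad\|r^{k-1}\|^2\le(1+\delta)\|x_S\|^2.\tag{7}$$

In particular $\gamma_k>0$. The current pieces $p$ partition $S$, and each satisfies $\|d_{p\cap S}\|\le\gamma_k$.

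Put $\theta=\delta^{2/3}$. If $(1-\theta)\|x_p\|>\gamma_k$, then $d$ differs from $x$ on $p\cap S$ by at least $\theta\|x_p\|$. By (7), such pieces carry at most a fraction $\delta^2/\theta^2=\theta$ of $\|x_S\|^2$. Therefore

$$\|r^{k-1}\|^2\le\Psi(\gamma_k),\qquad\Psi(t)=\frac{1+\delta}{1-\theta}\sum_p\|x_p\|^2\,\mathbf 1\{(1-\theta)\|x_p\|\le t\},$$

where the sum now runs over all $\Pi$ pieces.

Given $t>0$, apply the hypothesis at the first $j$ with $\gamma_j\le t$, if there is one. Since $\Psi$ is nondecreasing,

$$\sum_kw_k\gamma_k^2\,\mathbf 1\{\gamma_k\le t\}\le\kappa\Psi(t).$$

Integrate over $t>0$ against $2t^{-3}\,dt$. The left side becomes $\sum_kw_k$, and the right side becomes $\kappa(1+\delta)(1-\theta)^{-3}\Pi$. ∎

### D. Proof of Lemma 4.4

Put $\delta'=\delta/\sqrt{1-\delta}$. Let $T,F',F''\subset U$ be disjoint and let $r=P_T^\perp\Phi_{F''}u$. By Lemma 4.1,

$$\|\Phi_{F'}^Hr\|\le\delta\|u\|\le\delta'\|r\|.$$

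Applying this to $r^{j-1}$ and to $r^a-r^b$, for $a<b$, gives

$$\|\Phi_F^Hr^{j-1}\|\le\delta'\|r^{j-1}\|,\qquad\|\Phi_{F\setminus T^b}^H(r^a-r^b)\|\le\delta'\|r^a-r^b\|.\tag{8}$$

For $0\le t<\lceil\log_2N\rceil$, consider the consecutive intervals $(a,b]$ of length $2^t$ that start from $j-1$ and satisfy $b<N$. Let

$$\mu_{it}^2=\sum_{(a,b]:\ i\notin T^b}|\langle\phi_i,r^a-r^b\rangle|^2 .$$

The increments $r^a-r^b$ at one level are mutually orthogonal, with total squared norm at most $\|r^{j-1}\|^2$. So (8) gives $\sum_{i\in F}\mu_{it}^2\le\delta'^2\|r^{j-1}\|^2$.

If $i\in T^{k-1}$, then $\langle\phi_i,r^{k-1}\rangle=0$. Otherwise, write $r^{j-1}-r^{k-1}$ as a sum of at most one increment from each level. Each of these has $b\le k-1$, and hence $i\notin T^b$. Thus

$$\max_{j\le k\le N}|\langle\phi_i,r^{k-1}\rangle|\le|\langle\phi_i,r^{j-1}\rangle|+\sum_t\mu_{it}.$$

Minkowski's inequality completes the proof. ∎

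## Appendix B: Proofs of the Lemmas in Section V-A

We use the classical bound $|\sum_{t=1}^N\sin(t\varphi)/t|\le2$, valid for all $N$ and $\varphi$. In this appendix $\mathrm i=\sqrt{-1}$, and $\|\cdot\|_1$ is the sum of the moduli of the coefficients of a power series.

### A. Proof of Lemma 5.1

*The symbol.* Define $\Theta\in(0,\pi/2)$ by $\tan\Theta=\sqrt{\rho-1}$. Put

$$h(w)=\sum_{M<t\le M^2}\frac{w^t}t,\qquad\varepsilon=\frac\Theta{h(1)}=(4+o(1))\frac\Theta{\ln J}.$$

On the unit circle, $|\operatorname{Im}h|\le4$. The series $\tilde p=e^{\mathrm i\varepsilon h}$ and $\tilde q=e^{-\mathrm i\varepsilon h}$ have $\|\cdot\|_1$-norm at most $e^\Theta$. Their nonconstant coefficients are $O(1/M)$, because each coefficient of $h^j$ is at most $h(1)^{j-1}/M$. Also,

$$\sum_tt|\tilde q_t|\le\varepsilon h'(1)e^\Theta=O(M^2).$$

Let $q$ be the polynomial obtained from $\tilde q$ by moving all coefficients of degree above $M^3$ to degree $M^3$. Then $q(1)=e^{-\mathrm i\Theta}$ and $\|q-\tilde q\|_1=O(1/M)$. By a Neumann series, $p=1/q$ satisfies $\|p-\tilde p\|_1=O(1/M)$. Moreover,

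$$p_0=1,\qquad p_1=\dots=p_M=0,\qquad\max_{t\ge1}|p_t|=O(1/M).\tag{9}$$

Next let $h_t$ be the sum of the coefficients of $h$ of degree at most $t$, for real $t\ge0$. For $j\ge1$, the corresponding sum for $h^j$ lies between $h_{t/j}^{\,j}$ and $h_t^{\,j}$. Since $h_t-h_{t/j}\le j$, it differs from $h_t^{\,j}$ by at most $j^2h(1)^{j-1}$. Summing the exponential series gives, uniformly in $t$,

$$s_t:=\sum_{j\le t}p_j=e^{\mathrm i\varepsilon h_t}+O(\varepsilon),\qquad0\le\varepsilon h_t\le\Theta.\tag{10}$$

*The matrix.* Let $u,v\in\mathbb R^P$ be the normalized indicators of the first $Q$ and the last $P-Q$ coordinates. Identify their span $V$ with $\mathbb C$ by $u\mapsto1$ and $v\mapsto\mathrm i$. The all-ones vector $\mathbf 1$ corresponds to $\sqrt P\,e^{\mathrm i\Theta}$. Let $[\zeta]$ be the real $P\times P$ matrix that multiplies by $\zeta$ on $V$ and vanishes on $V^\perp$. Then $[\zeta]^T=[\bar\zeta]$.

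Let $A_0$ be the $J\times J$ block upper triangular Toeplitz matrix with diagonal blocks $I$ and with $[p_t]$ on the $t$-th superdiagonal. Its inverse has the same form with $q$ in place of $p$.

A Toeplitz matrix has norm at most the supremum of its symbol on the unit circle. Hence both $\|A_0\|$ and $\|A_0^{-1}\|$ are at most $e^{4\varepsilon}+O(1/M)$. By (9), the squared column norms of $A_0$ lie between $1$ and $1+\sum_{t\ge1}|p_t|^2=1+O(1/M)$.

Let $A$ be $A_0$ with its columns normalized, and put $z=A^{-1}g^1$. Then $\|A^TA-I\|\le(8+o(1))\varepsilon$, which proves (a).

Each of the first $J-M^3$ blocks of $A_0^{-1}g^1$ equals $[q(1)]\mathbf 1=\sqrt P\,u$. The vector $z$ has the same support as $A_0^{-1}g^1$, which proves (b).

For (c), let coordinate $k$ lie in block $j$, and let $g'$ be block $j$ of $g^k$. The blocks of $A_0^Tg^k$ before $j$ vanish, and block $j$ equals $g'$. For $t\ge1$, block $j+t$ equals

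$$[\bar p_t]\,g'+[\bar s_{t-1}]\,\mathbf 1 .$$

By (9), this is exactly $\mathbf 1$ for $t\le M$. By (9) and (10), for every $t$ it equals

$$\sqrt P\,(u\cos\varphi+v\sin\varphi)+o(1)$$

for some $\varphi\in[0,\Theta]$. The entries of the main term are $\sqrt\rho\cos\varphi\le\sqrt\rho$ and $\sin\varphi/\sin\Theta\le1$. Normalizing the columns multiplies each entry by $1+O(1/M)$. This proves (c). ∎

### B. Proof of Lemma 5.2

Let the $j$-th coordinate of $\xi_i$ be $f(j-i)-f(j+1-i)$. It vanishes for $j\ge i+M$. For $i\le D-M$, telescoping gives

$$\langle\xi_i,g^k\rangle=f(k-i)-f(D+1-i)=f(k-i).$$

The matrix $\Xi$ is a submatrix of the Toeplitz operator with symbol

$$\frac1{\mathcal H_M}\sum_{t=1}^M\frac{w^{t-1}-w^{-t}}t=\frac1{\mathcal H_M}\left(\sum_{t=1}^M\frac{w^t-w^{-t}}t+(1-w)\sum_{t=1}^M\frac{w^{t-1}}t\right).$$

On the unit circle, the first sum in parentheses has modulus at most $4$. The second term has $\|\cdot\|_1$-norm $2$. Thus $\|\Xi\|\le6/\mathcal H_M\le25/\ln J$ for large $J$. ∎
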